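# Sharp Convergence Rates for Gibbs Sampling in Open-Universe Stochastic Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling over partial worlds is known to preserve the posterior of an open-universe model, but this does not say how long the sampler must run. We show that it can fail to be geometrically ergodic even when all variables are independent. This paper nevertheless strengthens invariance to a convergence rate. Under explicit conditions, which allow infinitely many variables and partial worlds of unbounded size, the mean squared error after $t$ updates is $O(1/t)$, with a constant linear in an expected world size. The rate and the linear dependence are both optimal. We also introduce a Gibbs sampler whose candidate worlds share their variables. It is correct on every well-defined network with countable domains, and it can be exponentially faster than both standard samplers for BLOG. A continuous-time version converges geometrically under weaker conditions.

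## 1 Introduction

Open-universe languages such as BLOG (Milch et al., 2005a) describe models in which the set of objects is itself uncertain. Such a model may have infinitely many random variables, so a general inference engine stores only a finite *partial world*, made up of the variables on which the query and evidence currently depend. Milch and Russell (2006) gave a Metropolis–Hastings sampler on partial worlds. Arora et al. (2010) gave a Gibbs sampler for variables with finite domains, and proved that it satisfies detailed balance.

Detailed balance implies neither convergence nor an error bound. In a closed universe these are usually obtained from a spectral gap, and the number of updates needed grows with the number of variables. In an open universe that number is infinite and the gap is often zero. The natural replacement for the number of variables is $N$, the posterior mean size of a partial world.

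Our goal is to justify that replacement. Suppose that the idealized Gibbs sampler on complete worlds, with every variable updated at rate one, has spectral gap $\gamma$. We prove that samplers on partial worlds then have mean squared error $O(N/(\gamma^2t))$ for bounded queries, obey a central limit theorem, and converge in total variation at the same rate. The implied constants depend on interaction and proposal parameters defined in Section 5, and not otherwise on the number of variables or the tail of the world size. For the sampler of Arora et al., $N$ is replaced by a quantity $N^*\ge N$ that also accounts for the size of candidate worlds. We further give a new Gibbs sampler that handles infinite domains and does not discard values that its candidates could reuse. Run in continuous time, it reaches accuracy $\varepsilon$ from a warm start in $O(N\gamma^{-1}\log(1/\varepsilon))$ expected updates. The earlier samplers need order $N/\varepsilon$ updates in the worst case, even when $\gamma=1$.

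Section 2 fixes notation, and Section 3 reviews earlier samplers and guarantees. Section 4 presents the new sampler and proves it correct. Section 5 proves the rates. Section 6 verifies the hypotheses on an example and gives the lower bounds.

## 2 Contingent Bayesian Networks

Our definitions follow Milch et al. (2005b) and Arora et al. (2010). A *contingent Bayesian network* (CBN) has countably many variables, including finite sets $Q$ and $E$ of query and evidence variables. Variables outside $E$ are *latent*. They have countable domains, and $Q$ contains at least one of them. A *world* $\omega$ gives a value to every latent variable and the observed value to every evidence variable. We write $\omega^{X=b}$ for the result of setting $X$ to $b$.

Each variable $Y$ has a decision tree. Walking down it in $\omega$ leads to a leaf, which supplies a distribution $p_Y(\cdot\mid\omega)$. The variables mentioned on the way, including at the leaf, are the *parents* of $Y$ in $\omega$. Those mentioned at internal nodes are *switching* variables. We abbreviate $p_Y(\omega_Y\mid\omega)$ to $p_Y(\omega)$, and use the same notation for partial assignments that contain the parents.

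Throughout, the CBN is *well defined*: in every world all walks end, the parent relation is acyclic, and each variable has finitely many ancestors. Forward sampling then defines a law on worlds, even when finitely many variables are held fixed. The evidence is assumed to have positive probability, and $\mu$ denotes the posterior on worlds.

The *minimal instantiation* $\sigma(\omega)$ is the restriction of $\omega$ to $Q\cup E$ and its ancestors. Any world that agrees with $\sigma(\omega)$ has the same minimal instantiation. Under $\mu$, the law of $\sigma(\omega)$ is

$$\pi(\sigma)\ \propto\ p(\sigma)=\prod_{Y\in\mathrm{vars}(\sigma)}p_Y(\sigma). \tag{1}$$

All our chains live on the *feasible* minimal instantiations, those with $\pi(\sigma)>0$. Let $V(\sigma)$ be the set of latent variables of $\sigma$, and put
$$n(\sigma)=|V(\sigma)|,\qquad N=\mathbb E_\pi\, n .$$
Functions of $\sigma$ are also regarded as functions of $\omega$. Whether $X\in V(\sigma(\omega))$ does not depend on $\omega_X$, since changing a variable outside a minimal instantiation leaves that instantiation unchanged. Nor does $p_X(\cdot\mid\omega)$ depend on $\omega_X$.

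**Example 1.** *An airspace is divided into cells, which form a finite connected graph of maximum degree $\Delta\ge1$. Cell $x$ holds $K_x\in\{0,1,\dots\}$ aircraft, where the $K_x$ are independent queries with arbitrary priors of finite mean. For $l\le K_x$, a Bernoulli variable $Y_{xl}$ says whether aircraft $l$ is a helicopter; for $l>K_x$ it is null. Let $H_x$ be the fraction of helicopters in the cell, or $0$ if it is empty. Each edge $xx'$ has a sensor, whose tree tests the two counts and reads the aircraft types at its leaf. Its observed value has likelihood proportional to $\exp(\theta_{xx'}H_xH_{x'})$.*

Ordinary Gibbs sampling on complete worlds can never change $K_x$ here, because the pattern of nulls determines it. Samplers on partial worlds never see those nulls. The next definition lets the analysis ignore them too.

**Definition 1.** *A* completion *of a CBN is a well-defined CBN on the same variables that has the same map $\omega\mapsto\sigma(\omega)$, and the same $p_Y(\cdot\mid\omega)$ whenever $Y\in\mathrm{vars}(\sigma(\omega))$.*

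Every CBN is a completion of itself, and all completions have the same $\pi$. In Example 1 we may make every $Y_{xl}$ a Bernoulli variable without parents. From now on, $\mu$ and $p_Y$ refer to an arbitrary fixed completion. The algorithms run on the original CBN and need not know which completion is chosen.

## 3 Related Work

Both standard samplers for CBNs begin by choosing $X$ uniformly from $V(\sigma)$. We describe them in the form needed later, and then turn to known guarantees.

### 3.1 Parent-Conditional Sampling

The *parent-conditional sampler* (Milch & Russell, 2006) draws a value $b$ from $p_X(\cdot\mid\sigma)$. It keeps all other values that are still needed, and draws missing ones given their parents. The probability of proposing $\sigma'$ is

$$q(\sigma\to\sigma')=\frac{p_X(b\mid\sigma)}{n(\sigma)}\prod_{Y\in V(\sigma')-V(\sigma)}p_Y(\sigma'), \tag{2}$$

and the Metropolis–Hastings rule decides acceptance. The lightweight sampler of Wingate et al. (2011) applies the same idea to program traces.

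### 3.2 Gibbs Sampling

The sampler of Arora et al. (2010), which we call the *core sampler*, uses the step above when $X$ has infinite domain. Otherwise it first finds the *core*. Starting from $Q\cup E$, walk down the tree of each variable reached and collect the variables mentioned, but abandon a tree after the first node or leaf that mentions $X$. The core consists of the variables reached, other than $X$, together with their values. If $X$ is not switching, it is all of $\sigma$ except $X$.

This search uses only values in the core. Hence the minimal instantiations containing $X$ fall into *classes* with a common core, and $\sigma(\omega)$ and $\sigma(\omega^{X=b})$ lie in the same class (Arora et al., 2010, Section 4). A candidate for the value $a$ is built by keeping the core, setting $X=a$, and drawing every other needed variable given its parents. Its law $\nu_a$ depends only on the class and on $a$. By (1), for $\sigma$ in the class with $X=a$,

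$$\pi(\sigma)=u(\sigma)\,\nu_a(\sigma). \tag{3}$$

Here $u$ is a class-dependent constant times the factors of (1) for $X$ and its children in the core. The sampler keeps the current instantiation as the candidate for the current value, draws independent candidates for the other values, and selects one with probability proportional to $u/n$. The main result of Arora et al. is that this chain is reversible with respect to $\pi$.

### 3.3 Convergence Guarantees

Later work has greatly enlarged the set of valid moves. Examples are the enumerative and particle Gibbs operators of Venture (Mansinghka et al., 2014) and involutive MCMC (Cusumano-Towner et al., 2020; Mak et al., 2022). Borgström et al. (2016) and Handa et al. (2019) prove convergence of samplers on traces, without rates.

Geometric ergodicity is known for particular trans-dimensional chains (e.g., Geyer & Møller, 1994). The closest general result we know is due to Qin (2023), who derives it from geometric ergodicity within each of finitely many models. His quantitative bound also allows countably many models, but then requires a spectral gap for the movement between them. Section 6 shows that the samplers above have no spectral gap on very simple open-universe models, so their rates cannot be obtained in that way.

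Our analysis uses the $\Gamma_2$ calculus of Bakry and Émery (1985), as in Ledoux's (1994) proof of Buser's inequality and its version for graphs (Klartag et al., 2016). It also uses dyadic truncation (Bakry et al., 1995). For independent fair bits, the resulting inequality is a close relative of Talagrand's (1993) isoperimetric inequality in the robust form of Khot et al. (2018). Chen et al. (2026) derive Talagrand-type inequalities for dependent bits from curvature, for instance under a Dobrushin condition with bounded marginals. We need a weighted inequality for countably many variables with countable domains, and we prove it in full.

## 4 Gibbs Sampling with Shared Candidates

The core sampler redraws every variable outside the core, even one that all the candidates need and that the evidence has already pinned down. We instead build the candidates from one table of values, which starts as the current instantiation. A missing variable is drawn within the first candidate that needs it, and is then available to the others. Thus a variable is drawn only in a world where it is relevant, and the table stays finite.

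Figure 1 gives the update, which has a parameter $k\ge1$. There are two versions.

- In the *discrete* version, each step updates a uniformly chosen $X\in V(\sigma)$, and we set $h(\sigma)=n(\sigma)$.
- In the *clocked* version, every $X\in V(\sigma)$ is updated at rate one in continuous time, and we set $h(\sigma)=1$.

> 1. If $\mathrm{dom}(X)$ is finite, let $A=\mathrm{dom}(X)$ and $s_b=1$. Otherwise make a Poisson($k$) number of independent draws from $p_X(\cdot\mid\sigma)$. Let $A$ be the set of values drawn, together with the current value, and let $s_b=1-e^{-k\,p_X(b\mid\sigma)}$.
> 2. Initialize the table $\tau$ to $\sigma$ without $X$.
> 3. For each $b\in A$, in a fixed order of $\mathrm{dom}(X)$, evaluate $Q\cup E$ and its ancestors recursively with $X=b$. Use the value in $\tau$ if there is one; otherwise draw it given its parents and add it to $\tau$. Call the resulting minimal instantiation $\sigma_b$.
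> 4. For each latent $Y$ in $\tau$, let $q_Y=p_Y(\sigma_b)$ for the first $b\in A$ with $Y\in V(\sigma_b)$.
> 5. Move to $\sigma_b$ with probability proportional to
> $$w_b=\frac{p(\sigma_b)}{s_b\,h(\sigma_b)}\prod_{Y\in\mathrm{vars}(\tau)-\mathrm{vars}(\sigma_b)}q_Y .$$

Figure 1: The shared sampler's update of a variable $X$.

Factors common to all candidates need not be computed. For a non-switching variable with finite domain, the update is the ordinary Gibbs step. The $q_Y$ play the role of the pseudo-priors of Carlin and Chib (1995), but are generated automatically. Drawing candidates from the prior goes back to Neal (2000), and continuous-time trans-dimensional sampling appears in Stephens (2000).

**Theorem 1.** *On every well-defined CBN the update halts, and both versions of the shared sampler satisfy detailed balance with respect to $\pi$.*

*Proof.* The set $A$ is finite. If the evaluation for some $b$ did not halt, the growing table together with $X=b$ would extend to a world that violates well-definedness.

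Call $\alpha=(X,A,\tau)$ the *record* of the update. It determines all the $\sigma_b$, $s_b$ and $q_Y$, and only the $\sigma_b$ can produce it. Let $r(A)=\prod_{b\in A}s_b\prod_{b\notin A}(1-s_b)$. Start from a feasible $\sigma_b$. Then $X$ is selected with probability, or rate, $1/h(\sigma_b)$. Each other value $b'$ enters $A$ independently with probability $s_{b'}$, so $A$ has probability $r(A)/s_b$. To produce $\tau$, step 3 must draw exactly the variables of $\tau$ outside $\sigma_b$. Each is drawn in the first candidate that contains it, and takes its value in $\tau$ with probability $q_Y$. The joint weight of state and record is therefore

$$J(\sigma_b,\alpha)=\frac{\pi(\sigma_b)\,r(A)}{s_b\,h(\sigma_b)}\prod_{Y\in\mathrm{vars}(\tau)-\mathrm{vars}(\sigma_b)}q_Y , \tag{4}$$

which is proportional to $w_b$ for fixed $\alpha$. So the transition probability, or rate, $P$ satisfies

$$\pi(\sigma)P(\sigma,\sigma')=\sum_\alpha\frac{J(\sigma,\alpha)J(\sigma',\alpha)}{\sum_{\sigma''}J(\sigma'',\alpha)}, \tag{5}$$

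where records of total weight zero are omitted. This is symmetric in $\sigma$ and $\sigma'$. □

## 5 Convergence Rates in Contingent Bayesian Networks

The proof has two parts. We first compare each sampler with a slowed-down Gibbs sampler on complete worlds. We then show that the cost of the slowdown is governed by its mean, even if it is unbounded. We begin with the parameters that appear in the bounds.

Let $\mu_X(\cdot\mid\omega)$ be the conditional law of a latent variable $X$ under $\mu$, given all the others. Let $\omega\sim\mu$, and obtain $\omega^X$ by redrawing $X$ from this law. The pair $(\omega,\omega^X)$ is exchangeable.

**Definition 2.** *Let $D(g)=\frac12\sum_X\mathbb E\,(g(\omega)-g(\omega^X))^2$. The* gap *$\gamma$ is the largest number in $[0,1]$ with $\gamma\,\mathrm{Var}_\mu(g)\le D(g)$ for all $g\in L^2(\mu)$.*

With $d$ latent variables, $\gamma/d$ is the spectral gap of the usual random-scan Gibbs sampler. Some such parameter is unavoidable, since that sampler is a special case of ours.

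A *move* is a pair $i=(X,b)$. Write $\omega^i=\omega^{X=b}$ and $c_i=\mu_X(b\mid\omega)$. For a second move $j=(Y,b')$, write $\omega^{ij}=(\omega^i)^j$ and $c_{ij}=c_i\,\mu_Y(b'\mid\omega^i)$.

**Definition 3.** *The* interaction degree *$\eta$ is the least nonnegative number such that, for $\mu$-almost every $\omega$ and every move $i$,*
$$\sum_j\big(c_ic_j-\min\{c_{ij},c_{ji}\}\big)_+\le\eta\,c_i , \tag{6}$$
*where $j$ ranges over moves of the other variables.*

Each variable $Y$ contributes at most $c_i$ to this sum. It contributes nothing if neither of $\mu_X,\mu_Y$ depends on the other variable. So $\eta$ is at most the size of the largest Markov blanket, even in the presence of hard constraints. It can also be finite when Markov blankets are infinite, as in Example 1.

**Definition 4.** *Let $\kappa\ge1$ be the least number such that, for $\mu$-almost every $\omega$,*
$$\prod_{Y\in B}p_Y(\omega)\le\kappa\prod_{Y\in B}p_Y(\omega^{X=b_Y}) \tag{7}$$
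*whenever $X\in V(\sigma(\omega))$, $B$ is a finite set of variables outside $\sigma(\omega)$, and each $Y\in B$ belongs to $\sigma(\omega^{X=b_Y})$. Let $\rho_{\rm all}$ be the least number with $\mu_X(b\mid\omega)\le\rho_{\rm all}\,p_X(b\mid\omega)$ almost everywhere, for all $X$ and $b$. Define $\rho$ in the same way using only variables with infinite domain.*

Thus $\kappa=1$ if $X$ affects which variables are newly needed, but not their distributions in the completion. If all domains are finite, terms involving $\rho$ below are omitted. The core sampler needs two further parameters.

**Definition 5.** *A class of positive probability is* random *if some $\nu_a$ is not a point mass. In such a class, let $\bar u_a=\mathbb E_{\nu_a}u$, let $\pi_a$ be $\pi$ conditioned on the class and on $X=a$, and let $\bar n=\max_a\mathbb E_{\pi_a}n$, taken over $a$ with $\bar u_a>0$. Let $\chi\ge1$ be the least number such that $u(\sigma)\le\chi\min_a\bar u_a$ for every possible candidate $\sigma$ of every random class. Let $n^*(\sigma)$ be the maximum of $n(\sigma)$ and the values $\bar n$ of the random classes containing $\sigma$, and let $N^*=\mathbb E_\pi n^*$.*

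If no class is random, then $\chi=1$ and $N^*=N$. If building any one candidate draws at most $n_0$ variables on average, then $N^*\le N+\chi n_0$, because $\pi_a\le\chi\nu_a$.

### 5.1 Comparison with Complete Worlds

For a function $m\ge1$ on worlds, and for a sampler with transition probabilities or rates $P$, put
$$D_m(g)=\frac12\sum_X\mathbb E\,\frac{(g(\omega)-g(\omega^X))^2}{m(\omega)+m(\omega^X)},\qquad 
\mathcal E(g)=\frac12\sum_{\sigma,\sigma'}\pi(\sigma)P(\sigma,\sigma')\big(g(\sigma)-g(\sigma')\big)^2 .$$
We associate a constant $C$ and a function $m$ with each sampler.

| Sampler | $C$ | $m$ | $\mathbb E\,m$ |
|---|---|---|---|
| parent-conditional | $\kappa\rho_{\rm all}$ | $n$ | $N$ |
| core | $\max\{24\chi,\ \kappa\rho\}$ | $n^*$ | $N^*$ |
| shared, discrete | $\kappa(1+2\rho/k)$ | $n$ | $N$ |
| shared, clocked | $\kappa(1+2\rho/k)$ | $1$ | $1$ |

**Proposition 1.** *Let $\sigma$ be a minimal instantiation with $X\in V(\sigma)$, and let $\tau$ extend $\sigma$ by a finite set $B$ of variables. Suppose each $Y\in B$ belongs to a minimal instantiation $\sigma^{(Y)}$ contained in $\tau^{X=b_Y}$ for some $b_Y$. Then*
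$$\mu(\omega\text{ agrees with }\tau)\le\kappa\,\pi(\sigma)\prod_{Y\in B}p_Y(\sigma^{(Y)}).$$

*Proof.* We may assume $\sigma$ is feasible. Given $\sigma(\omega)=\sigma$, the other variables are forward sampled. On worlds that agree with $\tau$, this conditional law has density $\prod_{Y\in B}p_Y(\omega)$ with respect to forward sampling with $\tau$ held fixed. Indeed, both descriptions give the same mass to each finite extension of $\tau$ that contains the parents of all its variables. Where the density is positive, $\mu$-null sets are also null for the latter law. So (7) bounds the density almost everywhere by the constant $\kappa\prod_{Y\in B}p_Y(\sigma^{(Y)})$. □

**Proposition 2.** *For each sampler in the table, if $C$ and $m$ are finite, then $D_m(g)\le C\,\mathcal E(g)$ for every bounded function $g$ of the minimal instantiation.*

*Proof.* We compare the contributions of each variable $X$. Worlds with $X\notin V(\sigma(\omega))$ contribute nothing to $D_m(g)$. We will use

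$$\frac{(x-y)^2}{m+m'}=\min_z\Big\{\frac{(x-z)^2}{m}+\frac{(y-z)^2}{m'}\Big\}. \tag{8}$$

Summing (8) over pairs with weights $v_av_b\ge0$ gives

$$\min_z\sum_b\frac{v_b(g_b-z)^2}{m_b}\ \ge\ \frac1{2\sum_bv_b}\sum_{a,b}v_av_b\frac{(g_a-g_b)^2}{m_a+m_b}. \tag{9}$$

Also, transitions of the form (5) contribute to $\mathcal E(g)$ the amount

$$\sum_\alpha\min_z\sum_\sigma J(\sigma,\alpha)\,(g(\sigma)-z)^2 . \tag{10}$$

*Parent-conditional sampler.* For $\sigma\ne\sigma'$, let $F(\sigma,\sigma')=\Pr(\sigma(\omega)=\sigma,\ \sigma(\omega^X)=\sigma')$, which is symmetric. This event requires $\omega$ to agree with $\sigma$, and with $\sigma'$ apart from $X$. It also requires $X$ to be redrawn to its value in $\sigma'$. Proposition 1 and (2) give
$$F(\sigma,\sigma')\le\kappa\rho_{\rm all}\,n(\sigma)\,\pi(\sigma)\,q(\sigma\to\sigma').$$
Applying this in both directions,
$$\pi(\sigma)P(\sigma,\sigma')=\min\{\pi(\sigma)q(\sigma\to\sigma'),\ \pi(\sigma')q(\sigma'\to\sigma)\}\ \ge\ \frac{F(\sigma,\sigma')}{\kappa\rho_{\rm all}\,(n(\sigma)+n(\sigma'))}.$$
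The pair $\sigma,\sigma'$ determines $X$ as the only common variable on which they differ. Summing over pairs therefore gives the claim.

*Shared sampler.* Here $m=h$. Fix $X$ and $A$. A world with $X\in V(\sigma(\omega))$ agrees with exactly one table $\tau$, namely the union of the $\sigma(\omega^{X=b})$, $b\in A$, with $X$ removed. By Proposition 1,
$$\kappa\,\pi(\sigma_b)\prod_{Y\in\mathrm{vars}(\tau)-\mathrm{vars}(\sigma_b)}q_Y\ \ge\ \mathbb E\big[\mathbf 1\{\omega\text{ agrees with }\tau\}\,\mu_X(b\mid\omega)\big].$$
Write $\mu_b=\mu_X(b\mid\omega)$, $v_b=\mu_b/s_b$, $g_b=g(\omega^{X=b})$ and $m_b=m(\omega^{X=b})$. Values with $s_b=0$ have $\mu_b=0$ and can be ignored. Insert the last bound in (4) and (10), and move the minimum inside the expectation. The contribution of $X$ to $\kappa\,\mathcal E(g)$ is then at least
$$\mathbb E\Big[\mathbf 1\{X\in V(\sigma(\omega))\}\sum_Ar(A)\min_z\sum_{b\in A}\frac{v_b(g_b-z)^2}{m_b}\Big].$$
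For a finite domain, (9) finishes the proof.

For an infinite domain, $v_b-\mu_b=\mu_b/(e^{kp_X(b\mid\omega)}-1)\le\rho/k$. Under $r$, two distinct values $a,b$ both lie in $A$ with probability $s_as_b$. Given this event, the mean of $\sum_{b'\in A}v_{b'}$ is $1+(v_a-\mu_a)+(v_b-\mu_b)\le1+2\rho/k$. Apply (9), and then Jensen's inequality to the reciprocal of this sum, as Andrieu et al. (2018) do for importance resampling. The sum over $A$ is at least
$$\frac1{2(1+2\rho/k)}\sum_{a,b}\mu_a\mu_b\frac{(g_a-g_b)^2}{m_a+m_b},$$
which gives the claim.

*Core sampler.* Variables with infinite domain are covered by the first case, with $\rho$ in place of $\rho_{\rm all}$, since $n^*\ge n$. Let $X$ have $d\ge2$ values, and fix a class $\mathcal C$. Redrawing $X$ does not change the class. So by (8), the contribution of $\mathcal C$ to $D_{n^*}(g)$ is at most
$$I_{\mathcal C}=\min_z\sum_{\sigma\in\mathcal C}\frac{\pi(\sigma)(g(\sigma)-z)^2}{n^*(\sigma)}.$$
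The update has the form (5), with the tuple of candidates as its record. By (3) and (10), the contribution of $\mathcal C$ to $\mathcal E(g)$ is
$$\mathcal E_{\mathcal C}=\mathbb E\,\min_z\sum_a\frac{u(\sigma_a)(g(\sigma_a)-z)^2}{n(\sigma_a)},\qquad\sigma_a\sim\nu_a\text{ independently}.$$
If $\mathcal C$ is not random, $\mathcal E_{\mathcal C}\ge I_{\mathcal C}$ follows at once.

Otherwise, let $Z_{ab}=\mathbb E\,[(g-g')^2/(n+n')]$, where unprimed and primed quantities are evaluated at independent draws from $\pi_a$ and $\pi_b$. Write the sum in $\mathcal E_{\mathcal C}$ as $1/(d-1)$ times a sum over pairs, and minimize each pair separately. By (8), a pair yields $uu'(g-g')^2/(nu'+n'u)$, read as zero if $uu'=0$. Its denominator is at most $\chi\min\{\bar u_a,\bar u_b\}(n+n')$. Since $u\,\nu_a=\bar u_a\pi_a$, we obtain

$$\chi\,\mathcal E_{\mathcal C}\ \ge\ \frac1{d-1}\sum_{a<b}\max\{\bar u_a,\bar u_b\}\,Z_{ab}. \tag{11}$$

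Let $\bar g_a=\mathbb E_{\pi_a}g$. The function $(x,y)\mapsto x^2/y$ is jointly convex, so for $a\ne b$,
$$\mathbb E_{\pi_a}\frac{(g-\bar g_b)^2}{n+\bar n}\le Z_{ab},\qquad\frac{(\bar g_a-\bar g_b)^2}{2\bar n}\le Z_{ab}.$$
Taking $z=\bar g_a$ in (8) now gives $\mathbb E_{\pi_b}[(g-\bar g_b)^2/(n+3\bar n)]\le2Z_{ab}$. As $n+3\bar n\le4n^*$, the choice $z=\bar g_b$ in $I_{\mathcal C}$ yields
$$I_{\mathcal C}\le4\sum_a\bar u_a\,\mathbb E_{\pi_a}\frac{(g-\bar g_b)^2}{n+3\bar n}\le12\sum_{a:\,a\ne b}\max\{\bar u_a,\bar u_b\}\,Z_{ab}.$$
Averaging over $b$ and using (11) gives $I_{\mathcal C}\le24\chi\,\mathcal E_{\mathcal C}$. □

### 5.2 From Maximum Size to Mean Size

The obvious bound $D\le2(\sup m)D_m$ is useless when worlds are unbounded. To replace $\sup m$ by $\mathbb E\,m$, we need a gradient estimate that holds at almost every world, and not merely on average.

For a finite set $\Lambda$ of latent variables, let $i,j$ range over moves of variables in $\Lambda$. Put $\delta_if=f(\omega^i)-f(\omega)$ and
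$$Lf=\sum_ic_i\,\delta_if,\qquad S_t=e^{tL},\qquad\Gamma(f,g)=\frac12\sum_ic_i\,\delta_if\,\delta_ig,\qquad\Gamma(f)=\Gamma(f,f).$$
The operator $L$ is bounded on $L^\infty(\mu)$ and on $L^2(\mu)$, and $S_t$ is a Markov semigroup. Moreover $\mathbb E\,\Gamma(f,g)=-\mathbb E[fLg]$, and $\mathbb E\,\Gamma(f)$ increases to $D(f)$ as $\Lambda$ grows.

**Proposition 3.** *For bounded $f$ and $t>0$, almost everywhere,*
$$\Gamma(S_tf)\le\Big(2\eta+\frac1{2t}\Big)S_t(f^2).$$

*Proof.* Let $\Gamma_2(f)=\frac12L\Gamma(f)-\Gamma(f,Lf)$. Abbreviate $\delta_if$ to $\delta_i$, and put $\xi_{ij}=f(\omega^{ij})-2f(\omega^i)+f(\omega)$. Expanding the definition and using $\sum_jc_{ij}=|\Lambda|c_i=\sum_jc_ic_j$ gives
$$4\Gamma_2(f)=\sum_{i,j}\big[c_{ij}\,\xi_{ij}^2-c_ic_j(\delta_i-\delta_j)^2\big].$$
If $i,j$ move the same variable, then $c_{ij}=c_ic_j$ and $\xi_{ij}=\delta_j-2\delta_i$. For each variable these terms sum to $3\sum c_i\delta_i^2-2(\sum c_i\delta_i)^2\ge0$.

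If they move different variables, then $\omega^{ij}=\omega^{ji}$. Hence $\xi_{ij}-\xi_{ji}=2(\delta_j-\delta_i)$, and so $\xi_{ij}^2+\xi_{ji}^2\ge2(\delta_i-\delta_j)^2$. Pairing $(i,j)$ with $(j,i)$, these terms sum to at least
$$-\sum_{i,j}\big(c_ic_j-\min\{c_{ij},c_{ji}\}\big)_+\,(2\delta_i^2+2\delta_j^2)\ \ge\ -4\eta\sum_ic_i\delta_i^2 ,$$
by (6). Thus $\Gamma_2(f)\ge-2\eta\,\Gamma(f)$.

The derivative of $s\mapsto S_s\Gamma(S_{t-s}f)$ is $2S_s\Gamma_2(S_{t-s}f)$, so $S_s\Gamma(S_{t-s}f)\ge e^{-4\eta s}\,\Gamma(S_tf)$. Therefore
$$S_t(f^2)-(S_tf)^2=2\int_0^tS_s\Gamma(S_{t-s}f)\,ds\ \ge\ \frac{2t}{1+4\eta t}\,\Gamma(S_tf),$$
where we used $(1-e^{-x})/x\ge1/(1+x)$. □

**Proposition 4.** *Suppose $\gamma>0$, $\eta<\infty$ and $\mathbb E\,m<\infty$. If $g$ is bounded with median $z$, then*
$$\big(\mathbb E|g-z|\big)^2\le5000\,\frac{\eta+\gamma}{\gamma^2}\,(\mathbb E\,m)\,D_m(g).$$

*Proof.* Let $U=\gamma(\gamma-L)^{-1}=\int_0^\infty\gamma e^{-\gamma t}S_t\,dt$. For bounded $\psi$, define
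$$\Phi_\Lambda(\psi)=\min_{y\in L^2(\mu)}\big\{\mathbb E\,\Gamma(y)+\gamma\,\mathbb E(\psi-y)^2\big\}.$$
The minimizer solves $-Ly=\gamma(\psi-y)$. It is therefore $U\psi$, and $\Phi_\Lambda(\psi)=\mathbb E\,\Gamma(\psi,U\psi)$.

Let $\Lambda$ increase to the set of all latent variables. Then $\Phi_\Lambda(\psi)$ increases. The minimizers are uniformly bounded, so a subsequence converges weakly to some $y$. Apply weak lower semicontinuity to the objective for a fixed finite set, and then let that set grow. This gives

$$\lim_\Lambda\Phi_\Lambda(\psi)\ \ge\ D(y)+\gamma\,\mathbb E(\psi-y)^2\ \ge\ \gamma\,\mathrm{Var}(y)+\gamma\,\mathrm{Var}(\psi-y)\ \ge\ \frac\gamma2\mathrm{Var}(\psi). \tag{12}$$

Suppose first that $g\ge0$ and $\mu(g>0)\le\frac12$. For $l\in\mathbb Z$, let $\varphi_l$ be the piecewise linear tent that equals $1$ at $2^l$ and vanishes outside $(2^{l-1},2^{l+1})$. At $x=2^l(1+s)$ with $0\le s\le1$, we have $\varphi_l=1-s$ and $\varphi_{l+1}=s$, and the other tents vanish. Three facts follow for $x,x'\ge0$:

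- $\sum_l\varphi_l(x)^2\le1$.
- $\sum_l2^l\varphi_l(x)^2\ge0.48\,x$, because $(1-s)^2+2s^2\ge0.48(1+s)$.
- $\sum_l4^l(\varphi_l(x)-\varphi_l(x'))^2\le5(x-x')^2$, because on each dyadic interval the continuous curve $x\mapsto(2^l\varphi_l(x))_l$ has two moving coordinates, with slopes $-1$ and $2$.

Put $\psi_l=\varphi_l(g)$. It vanishes with probability at least $\frac12$, so $\mathrm{Var}(\psi_l)\ge\frac12\mathbb E\psi_l^2$. By (12), the second fact and monotone convergence,

$$\lim_\Lambda\sum_l2^l\,\Phi_\Lambda(\psi_l)\ \ge\ 0.12\,\gamma\,\mathbb E g. \tag{13}$$

By Proposition 3 and the first fact, $\sum_l\Gamma(S_t\psi_l)\le2\eta+1/(2t)$. Minkowski's inequality for the integral defining $U$ then gives, almost everywhere,
$$\sum_l\Gamma(U\psi_l)\le\big(\sqrt{2\eta}+\sqrt{\pi\gamma/2}\,\big)^2\le3.6\,(\eta+\gamma),$$
where in this line only $\pi=3.14\ldots$. Now apply Cauchy–Schwarz with the weights $m(\omega)+m(\omega^X)$, using the third fact and exchangeability:
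$$\sum_l2^l\,\Phi_\Lambda(\psi_l)=\sum_l\mathbb E\,\Gamma(2^l\psi_l,U\psi_l)\le\big(5D_m(g)\big)^{1/2}\Big(2\,\mathbb E\Big[m\sum_l\Gamma(U\psi_l)\Big]\Big)^{1/2}.$$
The right side is at most $6\,[(\eta+\gamma)(\mathbb E\,m)D_m(g)]^{1/2}$. With (13), this proves
$$(\mathbb Eg)^2\le2500\,(\eta+\gamma)\gamma^{-2}(\mathbb E\,m)D_m(g).$$

For general $g$, apply this to $(g-z)_+$ and $(g-z)_-$. Their values of $D_m$ sum to at most $D_m(g)$, and $(x+x')^2\le2x^2+2x'^2$. □

### 5.3 The Rates

Write $\bar f_t=t^{-1}\sum_{s<t}f(\sigma^{s})$, where $\sigma^{s}$ is the state after $s$ steps. An initial law is *$W$-warm* if it is at most $W\pi$. A fixed feasible start $\sigma$ is $1/\pi(\sigma)$-warm.

**Theorem 2.** *Consider the parent-conditional sampler, the core sampler or the discrete shared sampler, with $C$ and $m$ as in the table. Suppose that, for some completion,*
$$T=5000\,C\,\frac{\eta+\gamma}{\gamma^2}\;\mathbb E\,m$$
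*is finite. Then the chain is irreducible and aperiodic, and the following hold for every $f$ with values in $[0,1]$ and every $t\ge1$.*

1. *From a stationary start, $\mathbb E(\bar f_t-\mathbb E_\pi f)^2\le4T/t$.*
2. *From any feasible start, $\sqrt t\,(\bar f_t-\mathbb E_\pi f)$ converges in law to a centered normal with variance $\mathrm{avar}(f)\le2T$.*
3. *From a $W$-warm start, the average of the laws at times $t$ and $t+1$ is within $WT/t$ of $\pi$ in total variation.*

*Proof.* We have $|\mathrm{Cov}_\pi(f,g)|\le\mathbb E|g-z|$ for every $z$. Propositions 2 and 4 therefore give

$$\mathrm{Cov}_\pi(f,g)^2\le T\,\mathcal E(g) \tag{14}$$

for bounded $g$, and by continuity for all $g\in L^2(\pi)$. Taking $f=g$ to be the indicator of a closed set of states proves irreducibility. Every state has positive holding probability, so the chain is aperiodic.

Let $e_f$ be the spectral measure of $f-\mathbb E_\pi f$ for the self-adjoint operator $P$. For $g=(1+\epsilon-P)^{-1}(f-\mathbb E_\pi f)$ we have $\mathcal E(g)\le\mathrm{Cov}_\pi(f,g)=\int(1+\epsilon-x)^{-1}de_f$. Inserting this in (14) and letting $\epsilon\downarrow0$ gives

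$$\int_{-1}^1\frac{de_f(x)}{1-x}\le T. \tag{15}$$

Part 1 follows from (15) and
$$\sum_{s,s'<t}x^{|s-s'|}\le2\sum_{s<t}\frac{1-x^{s+1}}{1-x}\le\frac{4t}{1-x}.$$

For a stationary, ergodic, reversible chain, finiteness of the integral in (15) implies the central limit theorem with $\mathrm{avar}(f)=\int\frac{1+x}{1-x}\,de_f$ (Kipnis & Varadhan, 1986). An irreducible, aperiodic, positive recurrent chain can be coupled to coincide eventually with its stationary version. This proves part 2.

For part 3, write the initial density as $Wf'$ with $0\le f'\le1$, and let $f$ be the indicator of an event. The error in the probability of that event is $W\,\mathrm{Cov}_\pi\big(f',\frac12(P^t+P^{t+1})f\big)$. On $[-1,1)$ we have $|x^t(1+x)/2|\le1/(t(1-x))$. Cauchy–Schwarz and (15), applied to both $f$ and $f'$, bound the error by $WT/t$. □

The clocked version needs no condition on $\eta$ and converges geometrically.

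**Theorem 3.** *Suppose $N<\infty$ and that, for some completion, $\gamma>0$ and $C=\kappa(1+2\rho/k)<\infty$. Then the clocked shared sampler has spectral gap at least $\gamma/(2C)$. From a $W$-warm start, it makes at most $WNt$ updates in expectation by time $t$, and is then within $\sqrt W e^{-\gamma t/(2C)}$ of $\pi$ in total variation. At stationarity, the average of any $f\in L^2(\pi)$ over $[0,t]$ has variance at most $4C\,\mathrm{Var}_\pi(f)/(\gamma t)$.*

*Proof.* Since $D_1=D/2$, Proposition 2 gives $\gamma\,\mathrm{Var}_\pi(g)\le2C\,\mathcal E(g)$ for bounded $g$, and by truncation for all $g\in L^2(\pi)$. In particular the process is irreducible. The sequence of states at update times has stationary law $\pi n/N$, so it is recurrent and the process does not explode. The inequality above is thus the stated gap, and the distance and variance bounds follow from the spectral theorem. The law at every time is at most $W\pi$, so the expected update rate is at most $WN$. □

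## 6 Results on Example Models

First, we check the hypotheses for Example 1, using the completion given after Definition 1.

**Proposition 5.** *If $|\theta_{xx'}|\le\beta/\Delta$ with $\beta<4$, then for all three discrete samplers $T/N$ is bounded by a function of $\beta$ alone, whatever the number of cells and the priors of the $K_x$.*

*Proof.* Given the other cells, the variables of cell $x$ have their product prior tilted by $e^{aH_x}$, with $|a|\le\beta$. Hence $N<\infty$ and $\rho\le\rho_{\rm all}\le e^\beta$. No latent variable has parents in the completion, so $\kappa=1$. The $Y_{xl}$ are not switching, so $\chi=1$ and $N^*=N$.

The derivative in $a$ of the probability of any event is its covariance with $H_x$, which is at most $\frac14$ in absolute value. So one neighboring cell changes the conditional law of cell $x$ by at most $\beta/(4\Delta)$ in total variation. Wu (2006) shows that if the matrix of such influences on a finite product of Polish spaces has spectral radius $\lambda<1$, then $(1-\lambda)\mathrm{Var}(g)\le\sum_x\mathbb E\,\mathrm{Var}(g\mid\text{all coordinates but }x)$. We apply this with cells as coordinates and $\lambda\le\beta/4$. Within a cell, the Efron–Stein inequality holds for the prior, and the tilt costs a factor of at most $e^\beta$. Thus $\gamma\ge e^{-\beta}(1-\beta/4)$.

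To bound $\eta$, let $\ell$ be the log-likelihood. For moves of different variables put $\epsilon_{ij}=\ell(\omega^{ij})-\ell(\omega^i)-\ell(\omega^j)+\ell(\omega)$, and let $\epsilon_{iY}$ be the supremum of $|\epsilon_{ij}|$ over moves $j$ of $Y$. In any world, the largest changes in $H_x$ that the individual variables of cell $x$ can cause sum to at most $2$. The neighbors of the cell of $i$ therefore contribute at most $2\beta$ to $\sum_Y\epsilon_{iY}$, and that cell itself at most $4\beta$.

When $c_ic_j>0$, we have $c_{ij}/(c_ic_j)=e^{\epsilon_{ij}}/\sum_{j'}c_{j'}e^{\epsilon_{ij'}}$, where $j'$ moves the same variable $Y$ as $j$. The symmetric formula holds for $c_{ji}$. Using $\log x\le x-1$,
$$1-\frac{\min\{c_{ij},c_{ji}\}}{c_ic_j}\le2\epsilon_{iY}+\sum_{i'}c_{i'}\big(e^{\epsilon_{i'Y}}-1\big),$$
where $i'$ moves the same variable as $i$. Multiplying by $c_j$ and summing gives $\eta\le12\beta+e^{6\beta}-1$. □

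Next, we show that Theorem 2 is sharp. The spectral formula for $\mathrm{avar}$ and Cauchy–Schwarz give

$$\mathrm{avar}(f)\ \ge\ \frac{2\,\mathrm{Cov}_\pi(f,g)^2}{\mathcal E(g)}-\mathrm{Var}_\pi(f). \tag{16}$$

Take a query $K$ with domain $\{0,1,\dots\}$, and independent fair signs $Y_1,Y_2,\dots$. A single evidence variable tests $K$ and reads $Y_1,\dots,Y_K$ at its leaf. Its observed value is equally likely in all worlds. Then $\gamma=\kappa=\rho_{\rm all}=\chi=1$, $\eta=0$ and $N^*=N=1+\mathbb EK$.

**Proposition 6.** *For this model and each of the three discrete samplers:*

1. *For every prior on $K$, some $f$ with values in $[0,1]$ has $\mathrm{avar}(f)\ge(N-3)/8$. In particular, the condition $N<\infty$ cannot be dropped.*
2. *If $K$ is unbounded, the chain is not geometrically ergodic.*
3. *For every $N>1$ and integer $t\ge2N$, there are a prior with $1+\mathbb EK=N$ and a $\frac43$-warm start for which the distance in part 3 of Theorem 2 is at least $(N-1)/(6t+3)$.*

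*Proof.* Let $f_0=Y_1\mathbf 1\{K\ge1\}$, $g=f_0\,n\,\mathbf 1\{K\le l\}$ and $M_l=\mathbb E[n\,\mathbf 1\{1\le K\le l\}]$. Then $\mathrm{Cov}_\pi(f_0,g)=M_l$. The value of $g$ changes only if $K$ or $Y_1$ is selected, which has probability at most $2/n$. By reversibility, $\mathcal E(g)\le2\,\mathbb E[g^2\cdot2/n]=4M_l$. Since $\lim_lM_l\ge N-1$, (16) gives part 1 with $f=(1+f_0)/2$.

The indicator of $K=l$ has $\mathcal E\le\pi(K=l)/(l+1)$, so the spectral gap is zero when $K$ is unbounded. A geometrically ergodic reversible chain has a positive gap (Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001). This proves part 2.

For part 3, let $K=2t+1$ with probability $\epsilon=(N-1)/(2t+1)\le\frac14$, and $K=0$ otherwise. From $K=2t+1$, the variable $K$ goes unselected for $t+1$ steps with probability at least $\frac12$. Start from $\pi(\cdot\mid K=0)$. By reversibility, the probability that $K\ne0$ at any given time up to $t+1$ is at most $\epsilon/(2(1-\epsilon))\le2\epsilon/3$. The distance is therefore at least $\epsilon/3$. □

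The factor $\gamma^{-2}$ is also necessary for the discrete shared sampler, although Theorem 3 has only $\gamma^{-1}$. Let two query bits $(X,Y)$ have independent fair priors, and posterior masses $\frac{1-\epsilon}2,\epsilon,\frac{1-\epsilon}2$ on $(0,0),(1,0),(1,1)$, where $\epsilon\le\frac12$. In the state $(1,0)$, let the evidence also read $l\ge2/\epsilon$ fair bits that do not affect the likelihood. Then $C=1$, $\eta\le1$ and $N=2+\epsilon l$. The nonzero eigenvalues of the three-state Gibbs dynamics are $\frac{2\epsilon}{1+\epsilon}$ and $\frac2{1+\epsilon}$, so $\gamma\ge\epsilon$. Since $\mathcal E(Y)\le\epsilon/(l+2)$ and $\mathrm{Var}(Y)\ge\frac3{16}$, (16) gives $\mathrm{avar}(Y)\ge N/(30\gamma^2)-1$.

Finally, we separate the shared sampler from both earlier ones.

**Proposition 7.** *For every $d\ge4$ there is a CBN with $d+2$ binary latent variables on which the discrete shared sampler has $T=O(d)$, while the core and parent-conditional samplers each have a query with asymptotic variance $2^{\Omega(d)}$.*

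*Proof.* Let $X$ be a fair bit, and let $Y_0,\dots,Y_d$ be independent Bernoulli($\epsilon$) variables with $\epsilon=2^{-d}$. The queries are $X$ and $Y_0$. The evidence tests $X$, reads all the $Y_l$ in either branch, and has likelihood
$$\frac{1+X}2\prod_{l=0}^d\Big(\frac\epsilon{1-\epsilon}\Big)^{1-Y_l}.$$
The posterior is a product measure, with $\Pr(X=1)=\frac23$ and fair $Y_l$. For the shared sampler, $\gamma=C=1$, $\eta=0$ and $N=d+2$.

The parent-conditional sampler proposes to change $Y_0$ from $0$ to $1$ with probability at most $\epsilon$, so $\mathcal E(Y_0)\le2^{-d}$.

The core sampler redraws $Y_1,\dots,Y_d$ whenever it updates $X$. Within a class, $u/\bar u_a$ is the ratio of the posterior to the prior probability of these variables. Using $uu'/(u+u')\le\sqrt{uu'}$, the class contributes to $\mathcal E(X)$ at most
$$\sqrt{\bar u_0\bar u_1}\,\Big(\sqrt{\epsilon/2}+\sqrt{(1-\epsilon)/2}\Big)^{2d}\le(\bar u_0+\bar u_1)\,(3/4)^d .$$
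Summing over classes gives $\mathcal E(X)\le(3/4)^d$. In both cases, apply (16) with $f=g$. □

## 7 Conclusions

We have strengthened the detailed balance theorem for open-universe Gibbs sampling to explicit error bounds. The shared sampler extends the Gibbs step to countable domains, and its bounds have optimal dependence on the mean size of a partial world. Its clocked version restores geometric convergence.

The rates require a completion with a positive gap, which must be established for each model, and continuous latent variables are not covered. We do not claim that the dependence on $\eta,\kappa,\rho$ or $\chi$ is optimal. We also do not know whether $N^*$ can be replaced by $N$ for the core sampler in general.
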